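# Optimal consumption and life insurance under shortfall aversion with irreversible annuities: an endogenous ratchet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consumption, investment and life insurance problem of a shortfall averse agent in a Black–Scholes market. Liquid wealth earns only part of the mortality credit. The full credit requires a fairly priced life annuity that can be neither sold nor borrowed against. The discount rate equals the interest rate, and the force of mortality is any function of age between two positive constants. Under bounds on relative risk aversion, we prove that above a finite degree of shortfall aversion, an agent who is rich enough relative to her inherited spending peak never reduces her consumption. Dybvig's ratchet is then optimal without being imposed. For constant mortality we find the sharp threshold, which depends on neither risk aversion nor the bequest motive. For constant mortality and power utility we also solve the problem explicitly below the threshold, and determine which drawdown constraints are costless for such an agent.

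## 1 Introduction

Models of optimal life insurance usually follow Yaari [25] and Richard [21]: the agent trades an instantaneous contract whose premium may have either sign. See also Pliska and Ye [20]. A negative premium acts as an annuity that can be cancelled at any moment. Actual life annuities are irreversible. Milevsky and Young [19] solve the problem of gradual irreversible annuitization for power utility and constant mortality. Wang and Young [24] allow surrender, Liang and Young [18] treat exponential utility, and Huang et al. [13] add capital injections. Birungi and Hyndman [4] combine habit formation with a single annuitization date.

A second line of work concerns the reluctance to cut spending. Dybvig [8] and Riedel [22] forbid any decline of consumption. Arun [2], Angoshtari et al. [1], Jeon and Park [14] and Tanana [23] forbid declines below a fraction of the past maximum. Guasoni et al. [11] and Deng et al. [7] instead let utility depend on that maximum. Li, Yu and Zhang [17] combine the shortfall aversion of [11] with a drawdown constraint and life insurance, under constant mortality. Their consumption floor is financed by negative premiums. Kim and Wong [16] have since shown that the myopic rule for raising the peak in [11] and [7] is suboptimal, and have found the optimal rule in a frictionless market. In these models marginal utility is unbounded after losses, so a ratchet has to be imposed as a constraint.

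This paper returns to the problem of [17] and makes annuities irreversible. The solution changes qualitatively. Under Assumptions (A1) and (A2) below, which bound relative risk aversion, we prove the following.

1. For every force of mortality between two positive constants, a finite degree of shortfall aversion makes optimal consumption nondecreasing almost surely, provided wealth is large relative to the inherited peak (Theorem 3.2).
2. For constant mortality, the critical degree is an explicit market constant $\Lambda^*$, and it cannot be lowered (Theorem 3.3).
3. For constant mortality and the power utility of [17], we give the optimal policy for every shortfall aversion $\alpha\in(0,1)$ and drawdown ratio $\nu\in[0,1)$. For a rich enough agent, the constraint is costless exactly when $\nu$ is at most an explicit $\nu^*>0$ (Theorem 3.4 and Corollary 3.2).

To our knowledge, irreversible annuitization has not previously been solved for preferences that depend on the past maximum, and the ratchet has not been derived in this way.

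Several tools are borrowed. The decreasing multiplier for a borrowing constraint is due to He and Pagès [12] and El Karoui and Jeanblanc-Picqué [9]. The first order conditions for monotone plans, and the factorization at an exponential time, follow [3] and [22]. Decomposing the peak into one stopping problem per level follows [14] and [16]. For constant mortality, our reflected dual process is a probabilistic form of the dual solution in [19], in the spirit of the shadow prices of [15]. The main new steps are a pathwise bound on marginal utility that needs no explicit solution, and the financing of path-dependent plans with irreversible annuities.

Section 2 sets up the model and Section 3 states the results. Section 4 gives numerical values, Section 5 concludes, and Section 6 contains the longer proofs.

## 2 Model Setup and Problem Formulation

### 2.1 Market Model

The filtration is the augmented filtration of a Brownian motion $W$, and $\mathbb E_t$ denotes conditional expectation. The interest rate is $r>0$. A stock has drift $\mu>r$, volatility $\sigma>0$ and Sharpe ratio $\kappa=(\mu-r)/\sigma$.

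The death time is independent of $W$. Its force of mortality is a measurable deterministic function with
$$0<\lambda_-\le\lambda(t)\le\lambda_+<\infty .$$
This includes logistic laws and Gompertz laws with a plateau. Put
$$w_t=e^{-\int_0^t(r+\lambda(s))ds},\qquad a(t)=\frac1{w_t}\int_t^\infty w_s\,ds .$$
Thus $a(t)$ is the fair price of a unit life annuity. It satisfies $a'=(r+\lambda)a-1$ and lies between two positive constants $a_-$ and $a_+$.

The agent's annuity income $A$ is adapted, nondecreasing and right-continuous, with $A_{0-}=0$. She holds liquid wealth $X$, invests $\pi$ in the stock, consumes at rate $c$ and pays a life insurance premium $p\in\mathbb R$. Only a fraction $\theta\in[0,1)$ of liquid wealth is credited at death, so the bequest is $b=\theta X+p/\lambda$. Writing $\chi=c+\lambda b$ for the total outlay, we have
$$dX_t=\big[(r+\theta\lambda)X_t+\pi_t(\mu-r)+A_t-\chi_t\big]dt+\pi_t\sigma\,dW_t-a(t)\,dA_t,\qquad X_{0-}=x. \tag{2.1}$$

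A *strategy* is a quadruple $(c,\pi,b,A)$ such that $c,b\ge0$ and $\pi$ are progressively measurable, $c+b+\pi^2$ is locally integrable in time, and $X\ge0$. The extra yield of the annuity over liquid wealth is $\varepsilon(t)=(1-\theta)\lambda(t)>0$.

**Remark 2.1.** The excluded value $\theta=1$ gives the market of [17], where the annuity is redundant. The loss $1-\theta$ may represent taxes and costs on the estate. When $\theta=0$, premiums are automatically nonnegative and only the insured bequest is valued. Without a bequest motive, this is the market of [19].

### 2.2 Shortfall Aversion Preference and Control Problem

Fix an inherited peak $h>0$ and a drawdown ratio $\nu\in[0,1)$. Let $H_t=h\vee\sup_{s\le t}c_s$. A strategy is *admissible* if $H$ is finite and $c\ge\nu H$. As in [17], the discount rate is $r$. The agent maximizes
$$\mathcal U(c,b)=\mathbb E\int_0^\infty w_t\big[U(c_t,H_t)+\lambda(t)V(b_t)\big]dt,\qquad V(b)=K\frac{b^{\gamma_2}}{\gamma_2},\quad K\ge0, \tag{2.2}$$
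over admissible strategies. Uniqueness refers to $(c,b)$, up to $dt\otimes d\mathbb P$-null sets. We write $\hat b(y)=(K/y)^{1/(1-\gamma_2)}$ for the maximizer of $V(b)-yb$.

Here $U$ is Borel with values in $[-\infty,\infty)$. The utility of consuming at the peak is $u(k)=U(k,k)$, with $u(0)=u(0+)$. We assume that a higher peak never helps: $U(c,k)\le u(c)$ for $c\le k$. The leading example is the utility of [11] and [17],
$$U(c,k)=\frac1{\gamma_1}\Big(\frac c{k^\alpha}\Big)^{\gamma_1},\qquad \alpha\in(0,1),\quad\gamma_1\ne0,\quad \gamma^*:=(1-\alpha)\gamma_1 . \tag{2.3}$$

For $\Lambda>1$, we call $U$ *$\Lambda$-shortfall averse* if
$$u(k)-U(c,k)\ \ge\ \Lambda\,\big(u(k)-u(c)\big)\qquad\text{for all }k>0,\ \nu k\le c\le k . \tag{2.4}$$
In words, falling from $k$ to $c$ costs at least $\Lambda$ times what was gained in rising from $c$ to $k$. By convexity of $v\mapsto v^{1/(1-\alpha)}$, the utility (2.3) satisfies (2.4) with
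$$\Lambda=\frac1{1-\alpha}\ \text{ if }\gamma_1<0,\qquad \Lambda=\frac{1-\nu^{\gamma_1}}{1-\nu^{\gamma^*}}\ \text{ if }\gamma_1>0,\ \nu>0. \tag{2.5}$$

## 3 Main Results

The following assumptions hold throughout.

**Assumption (A1).** There is $\bar\gamma\in(0,1)$ with $\kappa^2\bar\gamma<2(r+\lambda_-)(1-\bar\gamma)^2$ and $0<\gamma_2\le\bar\gamma$. For the utility (2.3), also $\gamma_1\le\bar\gamma$.

**Assumption (A2).** The function $u$ is $C^1$ on $(0,\infty)$ with $u'>0$. The map $k\mapsto k^{1-\bar\gamma}u'(k)$ is nonincreasing, and $u'(2k)\ge\eta\,u'(k)$ for a constant $\eta>0$.

The inequality in (A1) is Merton's finiteness condition. For constant mortality, [17] imposes it on $\gamma^*$ rather than $\gamma_1$, but also requires $\gamma_2\le\gamma^*$, which we do not need. The utility (2.3) satisfies (A2) with $\eta$ independent of $\alpha$.

### 3.1 Deflators and Verification

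Define
$$\mathcal E_t=e^{-\kappa W_t-\kappa^2t/2},\qquad Y^0_t=\mathcal E_t\,e^{\int_0^t\varepsilon(s)ds},\qquad M^0_t=w_tY^0_t .$$
Let $D\ge0$ be adapted, nonincreasing and right-continuous, with $D_{0-}=y$. Put $Y=Y^0D$ and $M=wY$. We call $Y$ a *deflator starting from $y$* if
$$J_t:=\mathbb E_t\int_t^\infty M_s\,ds\ \le\ a(t)M_t\qquad\text{for all }t. \tag{3.1}$$
This says that the annuity is never worth more than its price. The process $J$ is continuous.

**Lemma 3.1.** *Consider a strategy with initial wealth $x$, and let $\bar X=X+aA$.*

*(i) There are $\bar\gamma'>\bar\gamma$ and $C<\infty$ such that, for all finite stopping times $S$ and $0<\gamma\le\bar\gamma'$,*
$$\mathbb E_S\int_S^\infty w\,\mathcal E\chi\,dt\le w_S\mathcal E_S\bar X_S,\qquad \mathbb E[w_S\mathcal E_S\bar X_S]\le x, \tag{3.2}$$
$$\mathbb E_S\int_S^\infty w\,\chi^\gamma dt\le C\,w_S\bar X_S^\gamma . \tag{3.3}$$

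*(ii) Every deflator satisfies $\mathbb E\int_0^\infty M\chi\,dt\le xy$. If equality holds, then*
$$X=0\quad |dD|\text{-a.e.},\qquad aM_-=aM=J\quad dA\text{-a.e.}, \tag{3.4}$$
$$M_tX_t+J_tA_t=\mathbb E_t\int_t^\infty M\chi\,ds. \tag{3.5}$$

*Proof.* See Section 6.1. ∎

Since $u(c)^+\le C(1+c^{\bar\gamma})$, the bound (3.3) shows that (2.2) is well defined and bounded above.

**Theorem 3.1 (Verification Theorem).** *Let $U$ be $\Lambda$-shortfall averse and let $Y>0$ be a deflator starting from $y$. Consider a strategy whose consumption $c^*$ is nondecreasing and right-continuous, with $c^*_0\ge h$, $b^*=\hat b(Y)$ and $\mathbb E\int_0^\infty M\chi^*dt=xy$. Put $z=Y/u'(c^*)$. Suppose that $z\le\Lambda$ and*
$$\Xi_t:=\mathbb E_t\int_t^\infty w_s(z_s-1)\,ds\ge0,\quad\text{with equality at $t=0$ and $dc^*$-a.e.} \tag{3.6}$$
*Then $(c^*,b^*)$ is the unique optimizer of (2.2).*

*Proof.* Let $(c,b)$ be admissible with $\mathcal U(c,b)>-\infty$. By (2.4),
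$$U(c,H)\le u(c)-(\Lambda-1)\big(u(H)-u(c)\big),$$
so $u(c)$ and $u(H)$ are integrable for $w\,dt\otimes d\mathbb P$.

Since $z\le\Lambda$, we have $U(c,H)\le(1-z)u(H)+zu(c)$. Concavity gives $zu(c)-Yc\le zu(c^*)-Yc^*$, strictly unless $c=c^*$. Hence
$$U(c,H)-Yc\le u(c^*)-Yc^*+(1-z)\big(u(H)-u(c^*)\big).$$
By Fubini's theorem and (3.6),
$$\mathbb E\int_0^\infty w(1-z)u(H)\,dt=-\mathbb E\int_{(0,\infty)}\Xi\,du(H)\le0,$$
with equality when $H$ is replaced by $c^*$. Also $V(b)-Yb\le V(b^*)-Yb^*$, strictly unless $b=b^*$. Adding these inequalities and using Lemma 3.1(ii) proves optimality and uniqueness. ∎

### 3.2 The Endogenous Ratchet

The difficulty is to show that $z$ is bounded. The intuition is as follows. When the agent raises her peak, she holds more annuity income than she consumes. She cannot later gamble this surplus away, because the annuity cannot be sold or pledged. Even with no liquid wealth she therefore has something to save, and this caps the marginal value of cash. If a cut hurts more than the cap, she never cuts.

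**Theorem 3.2.** *There is a finite $\Lambda$, depending only on $r,\kappa,\theta,\lambda_\pm,\bar\gamma,\gamma_2$ and $\eta$, with the following property. Let $U$ be $\Lambda$-shortfall averse and $h>0$. Then for all sufficiently large $x$, problem (2.2) has a unique optimizer, and its consumption is almost surely nondecreasing, with $c^*_0\ge h$.*

*Proof.* See Section 6.2. ∎

Both constants in (2.5) tend to infinity as $\alpha\uparrow1$. This gives the following consequence.

**Corollary 3.1.** *Let $U$ be given by (2.3), with either $\gamma_1<0$, or $\gamma_1>0$ and $\nu>0$. There is $\alpha_0<1$ such that the conclusion of Theorem 3.2 holds for all $\alpha\in[\alpha_0,1)$.*

### 3.3 Optimal Controls under Constant Mortality

In this subsection $\lambda$ is constant and $\delta=r+\lambda$, so $a=1/\delta$. Let $n_1>1$ and $n_2<0$ be the roots of $\frac{\kappa^2}2n(n-1)+\varepsilon n-\delta=0$. Let $q>1$ solve
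$$n_1(1-n_2)q^{n_1-1}+n_2(n_1-1)q^{n_2-1}=(n_1-n_2)\frac\delta\varepsilon . \tag{3.7}$$
The left side increases from $n_1-n_2$ to infinity on $[1,\infty)$, so $q$ exists and is unique. Define
$$\Phi=\frac{-n_1n_2\,(q^{n_1}-q^{n_2})}{n_1q^{n_1}-n_2q^{n_2}},\qquad \Lambda^*=\frac{q\,\Phi}{1+\Phi}. \tag{3.8}$$

Let $\bar\xi=\log q$. Reflect $\log Y^0$ in the interval $[0,\bar\xi]$:
$$\xi_t=\xi_0+\log Y^0_t+L_t-L'_t ,$$
where $L$ and $L'$ start from zero and increase only when $\xi=0$ and $\xi=\bar\xi$, respectively. Put
$$R_t=e^{\xi_t},\qquad m_t=e^{-L_t},\qquad Z_t=R_tm_t .$$
We take $\xi_0=0$, except under $\mathbb E^\xi$, where $\xi_0=\xi$. For $\xi_0=0$ we have $Z=Y^0e^{-L'}$, and $m$ is the running minimum of $Z$. The *price* of an outlay $\chi$ is $\mathbb E\int_0^\infty e^{-\delta t}Z_t\chi_t\,dt$. Finally, let $\zeta$ be an independent exponential time of rate $\delta$, and write $R=R_\zeta$.

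**Proposition 3.1.** *(i) For each $y>0$, $yZ$ is a deflator. The variable $L_\zeta$ is exponential with rate $\Phi$ and independent of $R$. Moreover $\mathbb ER=1+1/\Phi<1/\bar\gamma$, and*
$$\mathbb P(R>\rho)=\frac{(q/\rho)^{n_1}-(q/\rho)^{n_2}}{q^{n_1}-q^{n_2}},\qquad1\le\rho\le q. \tag{3.9}$$

*(ii) Let $\chi_t=F(R_t,m_t)$, where $F\ge0$ is continuous and nonincreasing in both arguments. Suppose that $\chi$ has finite price $x$, and define*
$$\Gamma(\xi,l)=\frac{\mathbb E^\xi\int_0^\infty e^{-\delta t}Z_tF(R_t,e^{-l}m_t)\,dt}{\mathbb E^\xi\int_0^\infty e^{-\delta t}Z_t\,dt}.$$
*Then $\chi$ is the outlay of a strategy with initial wealth $x$, for which*
$$A_t=\Gamma(\bar\xi,L_t),\qquad X_t=\frac{J_t}{M_t}\big(\Gamma(\xi_t,L_t)-A_t\big). \tag{3.10}$$

*Proof.* See Section 6.3. ∎

Thus annuities are bought only when $R_t=1$, and liquid wealth is exhausted when $R_t=q$. Note that $\Lambda^*=q/\mathbb ER>1$.

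**Theorem 3.3.** *Let $\lambda$ be constant and $x>0$. There is a unique $y>0$ for which*
$$c^*_t=(u')^{-1}\big(y\,m_t\,\mathbb ER\big),\qquad b^*_t=\hat b(yZ_t) \tag{3.11}$$
*has an outlay of price $x$. Suppose that $c^*_0\ge h$, which holds for all large $x$.*

*(i) If $U$ is $\Lambda^*$-shortfall averse, then (3.11) is the unique optimizer of (2.2).*

*(ii) Suppose that $U$ is $C^1$ on $\{0<c\le k\}$ and that $U_c(k,k)<\Lambda^*u'(k)$ for some $k>c^*_0$. Then no strategy with $c=H$ a.e. is optimal.*

*Proof.* See Section 6.4. ∎

Applying (ii) to $U(c,k)=\Lambda u(c)-(\Lambda-1)u(k)$ shows that $\Lambda^*$ cannot be lowered, for any $u$.

We next solve the problem for the utility (2.3) on both sides of the threshold. Define
$$s(z)=\min\big\{1,\max\{\nu,z^{1/(\gamma_1-1)}\}\big\},\qquad f(z)=(1-\alpha)s(z)^{\gamma_1}-z\,s(z).$$

**Theorem 3.4.** *Let $\lambda$ be constant, let $U$ be given by (2.3), and let $x>\nu h/\delta$. The equation $\mathbb Ef(z^*R)=0$ has a unique positive root, and $z^*<1-\alpha$. The unique optimizer of (2.2) is*
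$$H^*_t=h\vee\Big(\frac{z^*}{y\,m_t}\Big)^{\frac1{1-\gamma^*}},\qquad c^*_t=H^*_t\,s\big(yZ_t(H^*_t)^{1-\gamma^*}\big),\qquad b^*_t=\hat b(yZ_t), \tag{3.12}$$
*where $y$ is chosen so that the outlay has price $x$. It is financed by (3.10), and annuity income always covers the floor: $A_t\ge\nu H^*_t$.*

**Corollary 3.2.** *In the setting of Theorem 3.4, let $z^*_0$ be the root for $\nu=0$. Suppose that $x$ is large enough that $yh^{1-\gamma^*}\le z_0^*$ in the problem with $\nu=0$. Then imposing the drawdown constraint leaves the value unchanged if and only if*
$$\nu\le\nu^*:=\min\big\{1,(qz_0^*)^{1/(\gamma_1-1)}\big\}.$$
*Unconstrained optimal consumption is nondecreasing if and only if $\alpha\ge\alpha^*:=1-1/\Lambda^*$.*

*Proofs.* See Section 6.5. ∎

**Remark 3.1.** As $\theta\uparrow1$, (3.7) and (3.8) give $q\to\infty$ and $\Lambda^*\to\infty$. The threshold therefore diverges as the market approaches that of [17]. The inequality $z^*<1-\alpha$ says that the peak is raised later than under the myopic rule, as in [16].

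## 4 Numerical Illustrations

We use the parameters of [17]: $r=0.05$, $\mu=0.1$, $\sigma=0.25$, $\lambda=0.03$, $\gamma_1=0.5$ and $\gamma_2=0.1$. Assumption (A1) holds with $\bar\gamma=0.5$. Equations (3.7) and (3.8) give the following rounded values.

| $\theta$ | $q$ | $\Phi$ | $\Lambda^*$ | $\alpha^*$ |
|---|---|---|---|---|
| 0 | 2.29 | 2.09 | 1.55 | 0.35 |
| 0.5 | 3.03 | 1.84 | 1.97 | 0.49 |
| 0.75 | 4.21 | 1.70 | 2.65 | 0.62 |

The value $\alpha=0.7$ used in [17] exceeds all three thresholds. An agent covered by Corollary 3.2 then always consumes at her peak. The two regions of reduced consumption that appear in [17] are never visited.

For $\alpha=0.7$, $\theta=0$ and $K=0$, formula (3.10) shows that she annuitizes about 70% of her wealth at once. She starts consuming at about 4.95% of initial wealth per year. Her annuity income exceeds her consumption by about 13% at all times.

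## 5 Conclusion

With irreversible annuities and no borrowing against them, a finite aversion to shortfalls makes a sufficiently rich agent behave as if every cut were forbidden. This holds for all mortality laws between two positive constants. For constant mortality we have found the exact threshold, and for power utility the optimal policy on both sides of it.

Three questions remain open here. The constant in Theorem 3.2 is not claimed to be sharp. Unbounded forces of mortality are not covered. Nor is the model in which heirs inherit all liquid wealth while premiums are required to be nonnegative.

## 6 Proofs

### 6.1 Proof of Lemma 3.1

By (2.1) and the equation for $a$,
$$d\bar X=\big[(r+\lambda)\bar X-\varepsilon X+\pi(\mu-r)-\chi\big]dt+\pi\sigma\,dW .$$
Hence $w\mathcal E\bar X+\int_0^\cdot w\mathcal E(\chi+\varepsilon X)dt$ is a nonnegative local martingale, which gives (3.2).

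Next, $\mathbb E\,\mathcal E_t^{-\gamma/(1-\gamma)}=\exp\{\kappa^2\gamma t/(2(1-\gamma)^2)\}$. So (3.3) follows from (3.2), Hölder's inequality and (A1).

For (ii), integration by parts shows that
$$M_tX_t+J_tA_t+\int_0^tM\chi\,ds+\int_{[0,t]}(aM_--J)\,dA+\int_{[0,t]}M^0X\,|dD|$$
is a local martingale starting from $xy$. All five terms are nonnegative, since $aM_-\ge aM\ge J$. This proves the inequality. In the case of equality, the last two terms vanish and the process is a uniformly integrable martingale with terminal value $\int_0^\infty M\chi\,ds$. This gives (3.4) and (3.5). ∎

### 6.2 Proof of Theorem 3.2

We first solve the problem with a ratchet imposed, then bound its marginal utility, and finally apply Theorem 3.1. The constants $C_i$ depend only on the parameters listed in the theorem. Terms evaluated at an infinite stopping time are zero.

**Lemma 6.1.** *There is $C_1$ such that, for stopping times $S\le T$,*
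$$\mathbb E\int_0^TM^0dt\le C_1\,\mathbb E\int_0^Tw\,dt,\qquad \mathbb E_S\big[M^0_T\,\ell_T^2\big]\le C_1\,\mathbb E_S\int_S^TM^0dt. \tag{6.1}$$
*Here $\ell_t$ is either $\log(Y^0_t/Y^0_S)$ or $\log(Y^0_t/\min_{[S,t]}Y^0)$.*

*Proof.* The nonnegative process $w(Y^0-1-\log Y^0)$ starts from zero. Its drift is
$$w\big[-(r+\theta\lambda)Y^0+(r+\lambda)(1+\log Y^0)-\varepsilon+\kappa^2/2\big]\le w\,(C-rY^0/2).$$
The nonnegative process $M^0\ell^2$ vanishes at $S$. Its drift is
$$M^0\big[-(r+\theta\lambda)\ell^2+(2\varepsilon+\kappa^2)\ell+\kappa^2\big]\le CM^0,$$
and reflection at $\ell=0$ contributes nothing. Localization and Fatou's lemma give both bounds. ∎

Let $\mathbb Q$ have density $\mathcal E_t$ on $\mathcal F_t$, and put $\Delta_t=e^{-\int_0^t(r+\theta\lambda)ds}$. For a pair $(\chi,A)$ define
$$\Pi_t=\int_0^t\Delta(\chi-A)\,ds+\int_{[0,t]}\Delta a\,dA=\int_0^t\Delta(\chi-\varepsilon aA)\,ds+\Delta_ta(t)A_t. \tag{6.2}$$
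Equation (2.1) says that $\Delta X+\Pi$ is a $\mathbb Q$-local martingale starting from $x$.

**Lemma 6.2.** *Suppose that $A_t$ and $\int_0^t\chi\,ds$ are $\mathbb Q$-integrable for each $t$, and that $\mathbb E^{\mathbb Q}\Pi_S\le x$ for all bounded stopping times $S$. Then $(\chi,A)$ belongs to a strategy with initial wealth $x$.*

*Proof.* The finite-horizon Snell envelopes of $\Pi$ increase to a right-continuous supermartingale that dominates $\Pi$ and starts at or below $x$. Its Doob–Meyer decomposition provides a local martingale $\mathcal N\ge\Pi$ with $\mathcal N_0=x$. Set $X=(\mathcal N-\Pi)/\Delta$, and obtain $\pi$ by martingale representation. ∎

The *auxiliary problem* is to maximize $\mathbb E\int_0^\infty w[u(H)+\lambda V(b)]dt$ over strategies whose consumption is nondecreasing and right-continuous. In the rest of this subsection $H$ denotes that consumption, and there is no inherited peak. The value $v(x)$ is finite, and is bounded above by a multiple of $1+x^{\bar\gamma}$ by (3.3).

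**Lemma 6.3.** *The auxiliary problem has an optimal strategy $(H,\pi,b,A)$. There is a deflator $Y$, starting from some $y\ge0$, such that $\mathbb E\int_0^\infty M\chi\,dt=xy$ and $(H,b)$ maximizes*
$$\mathcal L(H,b)=\mathbb E\int_0^\infty w\big[u(H)+\lambda V(b)-Y(H+\lambda b)\big]dt$$
*over all nondecreasing $H\ge0$ and all $b\ge0$ for which these terms are integrable.*

*Proof. Existence.* Take a maximizing sequence. Any sequence of nonnegative measurable functions has forward convex combinations that converge a.e. in $[0,\infty]$; see [6, Lemma A1.1]. By concavity we may thus assume that $(H^n,b^n,A^n)\to(H,b,A)$, $dt\otimes d\mathbb P$-a.e. We choose $H$ and $A$ nondecreasing and right-continuous.

By (3.2) and Fatou's lemma, the limits have the integrability required in Lemma 6.2. By (3.3) with $\gamma=\bar\gamma'$, the positive parts of the utilities are uniformly integrable. Hence $(H,b)$ has utility at least $v(x)$.

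Choose a countable dense set of times at which $A^n_t\to A_t$ a.s. Let $S$ be a stopping time with finitely many values in this set, and put $S_n=S\wedge\inf\{t:A^n_t>k\}$. By (6.2), $\Pi^n\ge-Ck$ up to $S_n$, where $C$ depends on the bound on $S$. Therefore $\mathbb E^{\mathbb Q}\Pi^n_{S_n}\le x$. On $\{A_S<k\}$ we have $S_n=S$ for large $n$, so Fatou's lemma gives
$$\mathbb E^{\mathbb Q}[\Pi_S;\,A_S<k]-Ck\,\mathbb Q(A_S\ge k)\le x .$$
Letting $k\to\infty$ yields $\mathbb E^{\mathbb Q}\Pi_S\le x$. Approximation from the right extends this to all bounded stopping times. Lemma 6.2 now provides an optimal strategy.

*The deflator.* Let $\mathcal P$ be the convex set of bounded adapted triples $(\tilde H,\tilde b,\tilde A)$ in which $\tilde H$ is nondecreasing with $\tilde H_0>0$, $\tilde b\ge0$, and $\tilde A=\int_0^\cdot\tilde A'dt$ with $\tilde A'\ge0$ bounded. Let $\mathcal D$ be the set of adapted, nonincreasing, right-continuous processes with values in $[0,1]$. It is convex, bounded and closed in $L^2(M^0dt\otimes d\mathbb P)$, hence weakly compact. On $\mathcal P$ define the convex cost
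$$\max_{\tilde D\in\mathcal D}\ \mathbb E\int_0^\infty\tilde DM^0\big(\tilde H+\lambda\tilde b-\tilde A+a\tilde A'\big)dt .$$

Taking $\tilde D=\mathbf 1_{[0,S)}$ and using Lemma 6.2, we see that every triple of cost at most $x$ can be financed. A small constant consumption has cost less than $x$. So there is a Lagrange multiplier $y\ge0$ such that utility plus $y(x-\text{cost})$ is at most $v(x)$ on $\mathcal P$.

The resulting Lagrangian is concave on $\mathcal P$, and is affine and weakly continuous on the compact convex set $\mathcal D$. The minimax theorem [10] therefore yields a single $D\in y\mathcal D$ such that, with $Y=Y^0D$ and $D_{0-}=y$,
$$\mathcal L(\tilde H,\tilde b)+xy+\mathbb E\int_0^\infty(J-aM)\tilde A'\,dt\le v(x)\qquad\text{on }\mathcal P .$$
Since $\tilde A$ ranges over a cone, $J\le aM$ a.e. By right-continuity this holds for all $t$, so $Y$ is a deflator.

By truncation, $\mathcal L+xy\le v(x)$ for all pairs with integrable terms. At the optimizer, $\mathcal L+xy=v(x)+xy-\mathbb E\int M\chi\,dt$, which is at least $v(x)$ by Lemma 3.1. Both remaining claims follow. ∎

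Fix this strategy and deflator, and put $z=Y/u'(H)$. We include an atom of size $H_0$ at time zero in $dH$. Let
$$\Psi_t=J_t-\mathbb E_t\int_t^\infty w\,u'(H)\,ds .$$

**Lemma 6.4.** *We have $H_0>0$, and $H_0\to\infty$ as $x\to\infty$. Moreover $\Psi\ge0$, $Y>0$ and $b=\hat b(Y)$. On the support of $dH$ we have $\Psi=0$ and $z\le1$.*

*Proof.* Let $S_k=\inf\{t:H_t>k\}$. Replacing $H$ by $H\vee k_0$ changes $\mathcal L$ by
$$\int_0^{k_0}\mathbb E\int_0^{S_k}w\,(u'(k)-Y)\,dt\,dk .$$
By (6.1), this is positive if $k_0>H_0$ and $u'(k_0)>C_1y$. Hence $H_0>0$ and $u'(H_0)\le C_1y$. The inequality $\mathcal L(1,0)+xy\le v(x)$ shows that $y\to0$ as $x\to\infty$, so $H_0\to\infty$.

Adding a small constant to $H$ after time $t$, on an event in $\mathcal F_t$, shows that $\Psi\ge0$. Thus $J>0$, and $Y>0$ by (3.1). Pointwise maximization gives $b=\hat b(Y)$.

Multiplying $H$ by a constant near one gives
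$$0=\mathbb E\int_0^\infty w\,(Y-u'(H))H\,dt=\mathbb E\int_{[0,\infty)}\Psi\,dH .$$
The differentiation is justified by (A2) and (3.3). As $\Psi$ is continuous, it vanishes on the support of $dH$.

Finally, let $S$ be a stopping time with $z_S>1$, and let $T$ be the first later time with $z\le1$. Then $T>S$, and
$$\Psi_S\ge\mathbb E_S\int_S^Tw\,(Y-u'(H))\,dt>0 .$$
By the optional section theorem, the set $\{\Psi=0,\ z>1\}$ is evanescent. ∎

Let $\Theta$ be a positive, continuous, nondecreasing function of $H$. Then $d\Theta$ is carried by the support of $dH$, so Fubini's theorem gives
$$\mathbb E_t\int_t^\infty w\,(Y-u'(H))\,\Theta\,ds=\Theta_t\Psi_t . \tag{6.3}$$
This holds for bounded $\Theta$ and, by truncation, whenever the integrand is integrable.

The next bound is the core of the proof.

**Proposition 6.1.** *There is a constant $\Lambda>1$, depending only on the parameters listed in Theorem 3.2, such that $z\le\Lambda$ at all times.*

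*Proof.* Write $N=A-H$ for the surplus income, and let $\Sigma=H+\hat b(u'(H))$. The process $\Sigma$ is an increasing function of $H$. Fix $B>1$ such that
$$(\log B)^2>\frac{C_1a_+}{(1-\theta)\lambda_-a_-}. \tag{6.4}$$

*Step 1. There is a constant $\beta>0$ such that $X/a+N\ge2\beta\Sigma$ whenever $z\le B$.*

By the section theorem, it suffices to consider a stopping time $S$, on the event $\{S<\infty,\ z_S\le B\}$. By (3.2),
$$\frac{X_S}{a(S)}+N_S\ge\frac1{w_Sa(S)}\,\mathbb E_S\int_S^\infty w_t\frac{\mathcal E_t}{\mathcal E_S}\,(H_t-H_S+\lambda b_t)\,dt. \tag{6.5}$$

We first bound the bequest term. If $t\in[S,S+1]$ and $Y^0_t\le Y^0_S$, then $Y_t\le Bu'(H_S)$, so $b_t\ge B^{-1/(1-\gamma_2)}\hat b(u'(H_S))$. This event has conditional $\mathbb Q$-probability bounded below. The bequest term in (6.5) is therefore at least a constant multiple of $\hat b(u'(H_S))$.

For the consumption term, choose $t_0$ such that $\int_t^{t+t_0}w\,ds\ge\frac34w_ta(t)$ for all $t$. Let $T=S+1$. The event $\{Y^0_T/Y^0_S\le\eta/(2B)\}$ has conditional probability bounded below, and on it $Y_T\le\frac12u'(2H_S)$. There, $\Psi_T\ge0$ and (3.1) give
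$$\tfrac34\,u'(2H_S)\,\mathbb P\big(H_{T+t_0}\le2H_S\mid\mathcal F_T\big)\le Y_T\le\tfrac12\,u'(2H_S).$$
So the event $\{H_{T+t_0}>2H_S\}$ has $\mathbb P$-probability bounded below, given $\mathcal F_S$. By the Cauchy–Schwarz inequality, the same holds under $\mathbb Q$. The consumption term in (6.5) is therefore at least a constant multiple of $H_S$.

*Step 2. At all times, $N\ge\beta\Sigma$.*

Between points of the support of $dH$, $N$ is nondecreasing and $\Sigma$ is constant. By Lemma 6.4, it is enough to prove the claim on $\{z\le1\}$. If it fails there, the section theorem gives a stopping time $S$, finite with positive probability, at which $z_S\le1$ and $A_S<H_S+\beta\Sigma_S$.

Put $\ell_t=\log(Y^0_t/\min_{[S,t]}Y^0)$. For each $t\ge S$, Lemma 6.4 gives $t'\in[S,t]$ with $H_{t'}=H_t$ and $z_{t'}\le1$. Hence
$$z_t\le Y_t/Y_{t'}\le e^{\ell_t}.$$
Define
$$T=\inf\{t>S:\ A_t>H_t+\beta\Sigma_t\ \text{ or }\ \ell_t\ge\log B\}.$$
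Then $T>S$. By Step 1, $X>0$ on $[S,T)$, so $D=D_S$ there by (3.4).

We claim that $J_T=a(T)M^0_TD_S$ on $\{T<\infty,\ \ell_T<\log B\}$. If $A$ jumps at $T$, this is (3.4). Otherwise $A_T\le H_T+\beta\Sigma_T$, so $X_T>0$ and $D_T=D_S$. In that case $dA$ also charges every interval immediately to the right of $T$. The claim then follows from (3.4) by right-continuity.

Itô's formula gives
$$a(S)M^0_S=\mathbb E_S\Big[\int_S^TM^0(1-\varepsilon a)\,dt+a(T)M^0_T\Big].$$
Multiply by $D_S$ and subtract $J_S=\mathbb E_S[\int_S^TM\,dt+J_T]$. Using (3.1) and the claim, we obtain
$$0\le a(S)M_S-J_S\le D_S\Big(a_+\mathbb E_S\big[M^0_T;\ \ell_T=\log B\big]-(1-\theta)\lambda_-a_-\,\mathbb E_S\int_S^TM^0dt\Big).$$
By (6.1) and (6.4), the right side is negative. This contradiction proves Step 2.

*Step 3. There is a constant $B_1>1$ such that, on $\{z\ge B_1\}$,*
$$dA=dH=0,\qquad X\le N,\qquad\lambda b\le N/2. \tag{6.6}$$

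By (3.5), and (6.3) with $\Theta=H$,
$$M_tX_t+J_tN_t=\mathbb E_t\int_t^\infty w_s\big[u'(H_s)(H_s-H_t)+\lambda Kb_s^{\gamma_2}\big]ds .$$
By (A2), $u'(H_s)H_s\le u'(H_t)H_t^{1-\bar\gamma}H_s^{\bar\gamma}$. So (3.3) bounds the right side by
$$Cw_t\big[u'(H_t)H_t^{1-\bar\gamma}\bar X_t^{\bar\gamma}+K\bar X_t^{\gamma_2}\big].$$
Step 2 gives $\bar X\ge a_-\beta\Sigma$. Hence both terms in the bracket are at most a constant multiple of $u'(H_t)\bar X_t$. Step 2 also gives $A\le(1+1/\beta)N$. We conclude that
$$z\Big(X+\frac JM\,N\Big)\le C_2\,(X+N). \tag{6.7}$$

In particular, $X\le N$ when $z\ge2C_2$. Since $J/M=a$ holds $dA$-a.e., (6.7) also gives $z\le C_2\max\{1,1/a_-\}$, $dA$-a.e. For $z\ge1$ we have
$$b=z^{-1/(1-\gamma_2)}\,\hat b(u'(H))\le \frac N{\beta z}.$$
Together with Lemma 6.4, these facts give (6.6) for a large enough $B_1$.

*Step 4. The bound.* Let $\ell_0=\sqrt{2C_1}$ and $\Lambda=B_1e^{\ell_0}$. Fix a deterministic $t$ and work on the event $\{z_t>\Lambda,\ X_t>0\}$. Let $T$ be the first time after $t$ at which $X=0$ or $\log(Y^0/Y^0_t)=-\ell_0$.

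On $[t,T)$, $D$ is constant by (3.4), so $z>B_1$ and (6.6) applies. The process $A$ cannot jump at $T$ either. Indeed, by (3.4), $D$ would then be continuous at $T$, so $z_T\ge B_1$, contradicting (6.6).

Thus $X$ is continuous and at most $N_t$ on $[t,T]$. This bound makes the local martingale in the dynamics of $M^0X$ a true martingale up to $T$. Using (6.6) and (6.1), we get
$$M^0_tX_t+\frac{N_t}2\,\mathbb E_t\int_t^TM^0ds\le\mathbb E_t[M^0_TX_T]\le\frac{C_1N_t}{\ell_0^2}\,\mathbb E_t\int_t^TM^0ds .$$
Since $C_1/\ell_0^2=1/2$, this contradicts $X_t>0$. So, almost surely, $X_t=0$ at every rational $t$ with $z_t>\Lambda$.

Suppose now that $z$ exceeds $\Lambda$ at some time. By right-continuity it does so on an interval, and $X$ vanishes there. Its quadratic variation then forces $\pi=0$ a.e. on that interval. By (2.1) and (6.6), $dX=(N-\lambda b)dt\ge\frac12N\,dt$ there. This is impossible, because $N>0$. ∎

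*Completion of the proof of Theorem 3.2.* By Lemma 6.4, $H_0\ge h$ for large $x$. Since $z$ is bounded, (6.3) applies with $\Theta=1/u'(H)$ and gives $\Xi=\Psi/u'(H)$. Hence (3.6) holds, and Theorem 3.1 applies with $c^*=H$. ∎

### 6.3 Proof of Proposition 3.1

*The deflator.* Let $\mathcal G=\frac{\kappa^2}2\partial_\xi^2+(\varepsilon-\frac{\kappa^2}2)\partial_\xi-\delta$ and
$$j(\xi)=\frac1{\delta-\varepsilon}\Big[e^\xi-\frac\varepsilon\delta\cdot\frac{(1-n_2)e^{n_1\xi}+(n_1-1)e^{n_2\xi}}{n_1-n_2}\Big].$$
Then $\mathcal Gj=-e^\xi$ and $j(0)=j'(0)=1/\delta$. By (3.7), $j'(\bar\xi)=0$. Itô's formula for $e^{-\delta t}m_tj(\xi_t)$ gives
$$j(\xi)=\mathbb E^\xi\int_0^\infty e^{-\delta t}Z_t\,dt .$$
So $J_t/M_t=e^{-\xi_t}j(\xi_t)$. Differentiation shows that $e^{-\xi}j(\xi)$ is decreasing. This proves (3.1), with equality when $\xi_t=0$.

*The laws.* Let $\varphi(\xi)=n_1e^{n_2(\xi-\bar\xi)}-n_2e^{n_1(\xi-\bar\xi)}$. Then $\mathcal G\varphi=0$, $\varphi'(\bar\xi)=0$ and $\varphi'(0)=-\Phi\varphi(0)$. So $e^{-\delta t+\Phi L_t}\varphi(\xi_t)$ is a local martingale. It is bounded up to the time $T_l$ at which $L$ reaches $l$. Since $\xi_{T_l}=0$, we get $\mathbb Ee^{-\delta T_l}=e^{-\Phi l}$.

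The strong Markov property now gives
$$\mathbb P(R\in E,\ L_\zeta\ge l)=e^{-\Phi l}\,\mathbb P(R\in E).$$
As $\mathbb EZ_\zeta=\delta j(0)=1$ and $\mathbb Em_\zeta=\Phi/(1+\Phi)$, we have $\mathbb ER=1+1/\Phi$.

By the formula for the Green function of a one-dimensional diffusion [5], the density of $\xi_\zeta$ is proportional to $\varphi$ times the speed density $e^{-(n_1+n_2)\xi}$. Integration gives (3.9).

*Financing.* The strong Markov property at $T_l$ shows that $\Gamma(0,l)<\infty$. Until $\xi$ hits zero, $F$ is bounded, so $\Gamma$ is finite everywhere. It is nondecreasing in $l$, and continuous in $l$ by dominated convergence. It is continuous in $\xi$, because $j\,\Gamma(\cdot,l)$ solves a linear Dirichlet problem for $\mathcal G$ on $[0,\bar\xi]$. By monotonicity in $l$, it is jointly continuous.

We claim that $\Gamma$ is nonincreasing in $\xi$. Otherwise there are $\xi_1<\xi_2<\xi_3$ and $l$ with
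$$\Gamma(\xi_1,l)<k:=\Gamma(\xi_2,l)<\Gamma(\xi_3,l).$$
Let $T$ be the hitting time of $\xi_2$. For every starting point,
$$j(\xi)\big(\Gamma(\xi,l)-k\big)=\mathbb E^\xi\Big[\int_0^Te^{-\delta t}Z_t\big(F(R_t,e^{-l}m_t)-k\big)dt+e^{-\delta T}m_T\,j(\xi_2)\big(\Gamma(\xi_2,l+L_T)-k\big)\Big].$$
If $F(e^{\xi_2},e^{-l})\ge k$, both terms are nonnegative for $\xi=\xi_1$. If $F(e^{\xi_2},e^{-l})<k$, take $\xi=\xi_3$. Then $L_T=0$, so the first term is nonpositive and the second is zero. Either case is a contradiction.

In (3.10), therefore, $X\ge0$, and $X=0$ when $\xi=\bar\xi$. The process $A$ is nondecreasing and grows only when $\xi=0$, where $J=aM$. Since $M_tX_t=\mathbb E_t\int_t^\infty M\chi\,ds-J_tA_t$,
$$d(MX)=M(A-\chi)\,dt-aM\,dA+d(\text{local martingale}).$$
As $X\,dL'=0$, the same identity holds with $M^0$ in place of $M$. Also $X_0=x-aA_0$. Martingale representation now gives (2.1).

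*The bound on $\mathbb ER$.* Apply (ii) to $\chi=\min\{k,Z^{-1/(1-\bar\gamma)}\}$, and call its price $x_k$. Since $Z\chi\le\chi^{\bar\gamma}$, (3.3) gives $x_k\le Cx_k^{\bar\gamma}$. Letting $k\to\infty$, we find $\mathbb EZ_\zeta^{-\bar\gamma/(1-\bar\gamma)}<\infty$. Hence
$$\Phi>\frac{\bar\gamma}{1-\bar\gamma}, \tag{6.8}$$
which is the inequality $\mathbb ER<1/\bar\gamma$. ∎

### 6.4 Proof of Theorem 3.3

**Lemma 6.5.** *Let $\psi$ be continuous on $[1,q]$ with $\mathbb E\psi(R)=0$. Suppose that $\psi\ge0$ on $[1,\rho_0]$ and $\psi\le0$ on $[\rho_0,q]$, for some $\rho_0$. Let $T^0$ be the hitting time of zero by $\xi$. Then*
$$G(\xi):=\mathbb E^\xi\int_0^\infty e^{-\delta t}\psi(R_t)\,dt=\mathbb E^\xi\int_0^{T^0}e^{-\delta t}\psi(R_t)\,dt\le0 .$$

*Proof.* The equality holds because $G(0)=0$. If $e^\xi\le\rho_0$, start from zero and stop at the hitting time $T$ of $\xi$. This gives $0=G(0)\ge\mathbb E[e^{-\delta T}]\,G(\xi)$. If $e^\xi>\rho_0$, start from $\xi$ and stop on reaching $\log\rho_0$. Both the integral up to that time and the remaining term are nonpositive. ∎

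By (A2), $c^*_t\le c^*_0\,m_t^{-1/(1-\bar\gamma)}$. By (6.8), the price of (3.11) is therefore finite. It is continuous in $y$ and decreases strictly from infinity to zero. This gives the unique $y$, and shows that $c_0^*\to\infty$ as $x\to\infty$. Proposition 3.1 finances the plan.

*(i)* With $Y=yZ$, we have $z_t=R_t/\mathbb ER\le\Lambda^*$. Lemma 6.5 with $\psi(\rho)=1-\rho/\mathbb ER$ gives (3.6). Theorem 3.1 applies.

*(ii)* Apply (i) to $\Lambda^*u(c)-(\Lambda^*-1)u(k)$, which has the same diagonal as $U$. It shows that (3.11) is the best plan with $c=H$. So it suffices to improve on (3.11).

Choose a Lipschitz function $\psi_1\ge0$ supported near $k$, and a continuous nondecreasing $\psi_2\ge0$ on $[1,q]$ supported near $q$, neither identically zero. Put $g_t=\psi_1(c^*_t)\psi_2(R_t)$. If the supports are small enough, then
$$U_c(c^*_t,c^*_t)<u'(c^*_t)\frac{R_t}{\mathbb ER}=yZ_t\qquad\text{wherever }g_t>0 .$$
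By Proposition 3.1(i), $g>0$ on a set of positive measure.

Let $\bar g=\mathbb E[Z_\zeta g_\zeta]$ and $c^\iota=c^*+\iota(\bar g-g)$. This plan has the same price as $c^*$. For small $\iota>0$ it is nonincreasing in $(R_t,m_t)$, so it can be financed together with $b^*$. Its peak is $c^*+\iota\bar g$, because $\psi_2(1)=0$. It obeys the drawdown constraint for small $\iota$.

Since $\mathbb Eu'(c^*_\zeta)=y$, the right derivative of its utility at $\iota=0$ is
$$\mathbb E\int_0^\infty e^{-\delta t}\big(yZ_t-U_c(c^*_t,c^*_t)\big)g_t\,dt>0 .$$
So (3.11) is not optimal. ∎

### 6.5 Proofs of Theorem 3.4 and Corollary 3.2

*Step 1. The threshold.* Let $\beta_1=\gamma_1/(\gamma_1-1)$ and $\vartheta=\min\{\beta_1,0\}$. Explicitly,
$$f(z)=\begin{cases}1-\alpha-z,& z\le1,\\ -\alpha z^{\beta_1},&1\le z\le\nu^{\gamma_1-1},\\ (1-\alpha)\nu^{\gamma_1}-\nu z,& z\ge\nu^{\gamma_1-1}.\end{cases}$$
The last case is absent if $\nu=0$. We read off three facts.

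- We have $f>0$ on $(0,1-\alpha)$ and $f<0$ on $(1-\alpha,\infty)$.
- On $\{z>0:z\ge\gamma^*\}$, the function $z^{-\vartheta}f(z)$ is nonincreasing, and strictly decreasing while $z\le1$.
- If $\gamma_1>0$, then $f(z)\ge1-\alpha-z$ for all $z$.

Put $\bar f(v)=\mathbb Ef(vR)$. Then $\bar f(0+)>0>\bar f(1-\alpha)$. For $0<v\le\gamma^*$ we have $\bar f(v)\ge1-\alpha-v\,\mathbb ER>0$, because $\gamma_1\mathbb ER<1$. For $v\ge\gamma^*$, the function $v^{-\vartheta}\bar f(v)$ is nonincreasing, and strictly decreasing while $v<1$. So $\bar f$ has a unique zero $z^*<1-\alpha$. It is positive before $z^*$ and negative after.

*Step 2. A stopping inequality.* We claim that, for $v>0$ and every stopping time $S$,
$$\mathbb E\int_S^\infty e^{-\delta t}f(vZ_t)\,dt\le\mathbb E\int_0^\infty e^{-\delta t}f(vZ_t)\mathbf 1_{\{vm_t<z^*\}}\,dt, \tag{6.9}$$
with equality only if $\mathbf 1_{\{t>S\}}=\mathbf 1_{\{vm_t<z^*\}}$ a.e.

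Write $f(v\rho)=\psi_v(\rho)+\omega_v(\rho)$, where
$$\psi_v(\rho)=\begin{cases}f(v\rho)-\bar f(v)\,\rho^\vartheta/\mathbb E[R^\vartheta],&v\ge\gamma^*,\\ v\,(\mathbb ER-\rho),&v<\gamma^*.\end{cases}$$
By Step 1, each $\psi_v$ satisfies the hypotheses of Lemma 6.5. Also $\omega_v>0$ for $v<z^*$ and $\omega_v<0$ for $v>z^*$.

Let $S'$ be the first zero of $\xi$ at or after $S$. The process $m$ is constant on $[S,S']$, so Lemma 6.5 gives
$$\mathbb E\int_S^{S'}e^{-\delta t}\psi_{vm_t}(R_t)\,dt\le0 .$$
The integral from $S'$ to infinity has mean zero, by the strong Markov property and the independence of $m_\zeta$ and $R$. The left side of (6.9) is therefore at most
$$\mathbb E\int_S^\infty e^{-\delta t}\omega_{vm_t}(R_t)\,dt\le\mathbb E\int_0^\infty e^{-\delta t}\omega_{vm_t}(R_t)\mathbf 1_{\{vm_t<z^*\}}\,dt .$$
By independence again, the last expression equals the right side of (6.9). The equality case follows from the strict signs of $\omega$, since $m_\zeta$ has no atoms.

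*Step 3. Financing.* In (3.12),
$$c^*_t=H^*_t\;s\big(R_t\max\{z^*,\,ym_th^{1-\gamma^*}\}\big). \tag{6.10}$$
So the outlay is continuous and nonincreasing in $(R_t,m_t)$. Its price is finite by (6.8) and continuous in $y$. The price tends to infinity as $y\to0$ and to $\nu h/\delta$ as $y\to\infty$. A suitable $y$ therefore exists, and Proposition 3.1 finances the plan.

Whenever $H^*$ increases, $R_t=1$ and $c^*_t=H^*_ts(z^*)=H^*_t$. Hence $H^*$ is the peak process of $c^*$, and the plan is admissible. Finally, $A_t$ is a weighted average of outlays that are all at least $\nu H^*_t$, so $A_t\ge\nu H^*_t$.

*Step 4. Optimality.* Let $Y=yZ$ and $\tilde U(Y,k)=\max_{\nu k\le c\le k}\{U(c,k)-Yc\}$. The unique maximizer is $k\,s(Yk^{1-\gamma^*})$, and
$$\partial_k\tilde U(Y,k)=k^{\gamma^*-1}f(Yk^{1-\gamma^*}).$$
For any admissible plan,
$$U(c_t,H_t)-Y_tc_t\le\tilde U(Y_t,h)+\int_h^\infty\mathbf 1_{\{H_t>k\}}\,k^{\gamma^*-1}f(Y_tk^{1-\gamma^*})\,dk, \tag{6.11}$$
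with equality for $c^*$.

The first term on the right is bounded, because $Y\le yq$. The positive part of the integrand has $dk$-integral at most a constant if $\gamma^*<0$, and at most $Y_t^{-\gamma^*/(1-\gamma^*)}/\gamma^*$ if $\gamma^*>0$. By (6.8), Fubini's theorem applies.

For each $k>h$, use (6.9) with $v=yk^{1-\gamma^*}$ and $S=\inf\{t:H_t>k\}$. Note that $\{vm_t<z^*\}=\{H^*_t>k\}$. Integrating (6.11) then gives
$$\mathbb E\int_0^\infty e^{-\delta t}\big[U(c,H)-Yc\big]dt\le\mathbb E\int_0^\infty e^{-\delta t}\big[U(c^*,H^*)-Yc^*\big]dt .$$
Adding the bequest term and using Lemma 3.1(ii) proves optimality. Equality forces $H=H^*$ a.e. by Step 2, and then $c=c^*$ and $b=b^*$ a.e. This proves Theorem 3.4. ∎

*Proof of Corollary 3.2.* In the problem with $\nu=0$, (6.10) reads $c^*_t/H^*_t=s(z^*_0R_t)$. By (3.9), the essential infimum of this ratio is $\nu^*$.

If $\nu\le\nu^*$, the unconstrained optimizer is admissible, so the value is unchanged. If $\nu>\nu^*$, it violates the constraint on a set of positive measure. When $x>\nu h/\delta$, the constrained problem attains its value by Theorem 3.4. Otherwise Lemma 3.1 leaves at most the plan $c=\nu h$, $b=0$. In both cases, uniqueness of the unconstrained optimizer makes the constrained value strictly smaller.

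Consumption is nondecreasing exactly when $\nu^*=1$, that is, when $z^*_0\le1/q$. By Step 1, this is equivalent to $\bar f(1/q)\le0$. Since $R\le q$,
$$\bar f(1/q)=1-\alpha-\frac{\mathbb ER}q=1-\alpha-\frac1{\Lambda^*}.$$
The condition is therefore $\alpha\ge\alpha^*$. ∎
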